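\documentclass{siamltex}

\title{The limits of black-box iterative refinement for least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{algorithmicx,algpseudocode}
\usepackage[section]{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input: }}
\renewcommand{\algorithmicensure}{\textbf{Output: }}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\Atld}{\widetilde{A}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\rhat}{\widehat{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\dg}{\mathrm{diag}}
\newtheorem{observation}[theorem]{Observation}

\begin{document}
\maketitle

\begin{abstract}
The classical iterative refinement loop for least-squares problems can stall at a relative error of order $\omega=\min\{1,u\kappa^2\rho\}$, where $u$ is the backward error of the solver, $\kappa$ is the condition number, and $\rho$ is the relative size of the residual. We show that this barrier is not specific to that loop. We consider all methods that combine calls to a backward stable least-squares solver for $A\in\R^{m\times n}$ with exact products with $A$ and $A^T$, assuming $m>n$, $5\le\kappa\le 1/(10u)$, and $\kappa^2\rho\ge1$. For deterministic methods with $k$ solves and $q$ products, the best worst-case error is $\omega((\kappa-1)/(\kappa+1))^{q/2}$ up to an absolute factor, provided that $k,q\ge2+\log\kappa$ and $k+3q/2+4\le n$. For randomized methods and large $n$ and $\kappa$, reaching a small constant multiple of $\omega$ takes $\Omega(\min\{n,\kappa^{2/3}\})$ solves and products. When $\kappa\ge n^{3/2}$, this is the order of the cost of reading the whole matrix. When $m\ge27n/u^2$, randomization saves at most a constant factor. In contrast, if the solver accepts one row appended to $A$, then two solves per step give convergence at the rate $\mathcal{O}(u\kappa)$ to the accuracy $\mathcal{O}(u+u^2\kappa^2\rho)$ in two-precision arithmetic, for $u\kappa$ below a threshold depending on the dimensions.
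\end{abstract}

\begin{keywords}
iterative refinement, least-squares, mixed precision, query complexity
\end{keywords}

\begin{AMS}
65F20, 65G50, 65Y20
\end{AMS}

\section{Introduction}
A solver for a nonsingular system $Ax=b$ can be made more accurate without looking inside it. Calling the solver $S$, one repeats three steps:
\begin{enumerate}
\item Evaluate the residual $r_i=b-Ax_i$ accurately.
\item Call the solver to obtain $\delta x_i=S(r_i)$.
\item Set $x_{i+1}=x_i+\delta x_i$.
\end{enumerate}
If $S$ has backward error $u$, then each pass multiplies the error by $\mathcal{O}(u\kappa(A))$, however $S$ is implemented \cite{CH18,Higham}. The same loop can also make an unstable solver backward stable \cite{JW77}.

The situation is different for the least-squares problem
\begin{equation}\label{eq:LS}
\min_x\|b-Ax\|,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n<m$. Denote its solution by $x^*$ and its residual by $r^*$. Golub \cite{Golub65} proposed the loop above for \eqref{eq:LS}, and Golub and Wilkinson \cite{GW66} found that it can leave a relative error of order
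\begin{equation}\label{eq:GW}
u\,\kappa(A)^2\frac{\|r^*\|}{\|A\|\|x^*\|}.
\end{equation}
The established approaches to least-squares iterative refinement (LSIR) that avoid \eqref{eq:GW} use more than the solver. They apply a triangular factor or a preconditioner together with its transpose \cite{Bjorck67,CHP20}.

Carson and Dau\v{z}ickait\.{e} \cite{CD24} compare these approaches, and ask whether the updates can come from least-squares solves, so that any solver could be used. They propose a scheme with two overdetermined solves and one underdetermined solve per step. It has no convergence guarantee, and on their ill-conditioned examples it behaves like Golub's loop.

The argument of Golub and Wilkinson concerns one particular loop. It leaves open whether the same solver could be used better, for example with Krylov acceleration, with an exact value of $A^Tr_i$, or with specially chosen or random right-hand sides. In this paper we study all such methods at once. We assume that $u\kappa(A)\le1/10$ and that \eqref{eq:GW} is at least $u$.

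For deterministic methods using fewer than about $2n/3$ solves and matrix-vector products, we determine the optimal worst-case error up to a constant factor. An optimal method runs a few steps of Golub's loop and then never calls the solver again. For randomized methods with $\kappa(A)\ge n^{3/2}$, we prove that beating \eqref{eq:GW} by a large constant factor takes $\Omega(n)$ solves and products in the worst case. For very tall matrices we determine the randomized complexity for all large $n$ and $\kappa(A)$. Finally, we show that the barrier disappears if the solver may be called on $A$ with a single extra row.

The model and the upper bound are given in Section~\ref{sec:model}. Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized methods, respectively. The approach with an extra row is analyzed in Section~\ref{sec:bordered}, and Section~\ref{sec:summary} collects the conclusions and the case that remains open.

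\subsection{Notation}
Unmarked norms are 2-norms and logarithms are natural. We write $A^\dagger$ for the pseudoinverse, $\kappa(A)=\|A\|\|A^\dagger\|$, $e_j$ for a coordinate vector, and $P_V$ for the orthogonal projector onto a subspace $V$. Semicolons stack blocks vertically, and hats mark computed quantities. A standard Gaussian matrix has independent $N(0,1)$ entries, and $\chi^2_j$ is a chi-squared variable with $j$ degrees of freedom.

\section{Black-box approach}\label{sec:model}
Let $\mathcal{P}$ be the class of $m\times n$ problems \eqref{eq:LS} with $b\neq0$ and
\[
\|A\|=1,\qquad \kappa(A)\le\kappa,\qquad \|r^*\|\le\rho\|x^*\|.
\]
A \emph{solver of precision $u$} answers each right-hand side $c\in\R^m$ with a vector
\begin{equation}\label{eq:solver}
S(c)=(A+\Delta A)^\dagger(c+\Delta c),\qquad \|\Delta A\|\le u\|A\|,\quad\|\Delta c\|\le u\|c\|.
\end{equation}
The perturbations may change between calls and depend on earlier queries. We call the solver \emph{fixed} if $S=\Atld^\dagger$ for one matrix $\Atld$ with $\|\Atld-A\|\le u\|A\|$.

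A \emph{black-box method} is given $b$ and the parameters $m,n,\kappa,\rho,u$. It learns about $A$ through adaptively chosen \emph{queries}. A query is either a \emph{solve} $S(c)$ or an exact \emph{product} $Av$ or $A^Tc$. All other computations are exact and free, so the lower bounds hold for every choice of residual precision. We assume throughout Sections~\ref{sec:model}--\ref{sec:rand} that
\begin{equation}\label{eq:standing}
m>n,\qquad\kappa\ge5,\qquad 0<u\kappa\le1/10,\qquad\kappa^2\rho\ge1.
\end{equation}
The last inequality says that the condition in \cite[Section 2]{CD24} for Golub's loop to recognize the solution fails. We set
\begin{equation}\label{eq:params}
\omega=\min\{1,u\kappa^2\rho\},\qquad\mu=\frac{\kappa-1}{\kappa+1},\qquad\beta=\frac{\omega}{u\kappa^2}\le\rho,
\end{equation}
and note that $2/\kappa\le\log(1/\mu)\le2/(\kappa-1)$.

\subsection{The error of one solve}
We need the following form of the standard perturbation bound; compare \cite[Theorem 20.1]{Higham}.

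\begin{lemma}\label{lem:pert}
Let $\|A\|=1$, $\kappa(A)\le\kappa$, and $u\kappa\le1/10$. Write $c=Az+s$ with $A^Ts=0$. Then \eqref{eq:solver} implies
\begin{equation}\label{eq:pert}
\kappa^{-1}\|S(c)-z\|\le\|A(S(c)-z)\|\le3u(\|z\|+\kappa\|s\|).
\end{equation}
\end{lemma}
\begin{proof}
Put $\Atld=A+\Delta A$. Then $\|Av\|\le\frac{10}{9}\|\Atld v\|$ for all $v$, and $\|\Atld^\dagger\|\le\frac{10}{9}\kappa$. Since $\Atld^Ts=\Delta A^Ts$,
\[
\Atld(S(c)-z)=\Atld\Atld^\dagger(\Delta c-\Delta A\,z)+(\Atld^\dagger)^T\Delta A^Ts.
\]
The right-hand side has norm at most $2u\|z\|+\frac{19}{9}u\kappa\|s\|$.
\end{proof}

\subsection{An upper bound}
Algorithm~\ref{alg:cheb} follows Golub's loop by an unpreconditioned iteration.

\begin{algorithm}
\caption{Black-box LSIR followed by Chebyshev iteration}\label{alg:cheb}
\algorithmicrequire $b$, the parameters of $\mathcal{P}$, precision $u$, number of products $q$\\
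\algorithmicensure approximate solution $\xhat$
\begin{algorithmic}[1]
\State Set $x_0=0$ and $i_0=1+\lceil\log\kappa\rceil$
\State Compute $x_{i+1}=x_i+S(b-Ax_i)$ for $i=0,\dots,i_0-1$
\State If $u\kappa^2\rho>1$, replace $x_{i_0}$ by $0$
\State From $x_{i_0}$, take $\lfloor(q-i_0+1)/2\rfloor$ Chebyshev steps for $A^TAx=A^Tb$ on $[\kappa^{-2},1]$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:standing} and $q\ge2+\log\kappa$. Algorithm~\ref{alg:cheb} uses at most $2+\log\kappa$ solves and $q$ products. For every problem in $\mathcal{P}$ and every solver of precision $u$,
\[
\|\xhat-x^*\|\le40\,\omega\mu^{q/2}\|x^*\|.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:pert} gives $\|x_{i+1}-x^*\|\le3u\kappa(\|x_i-x^*\|+\kappa\|r^*\|)$. As $3u\kappa\le0.3$ and $0.3^{\log\kappa}\le1/\kappa$, the relative error after step 2 is at most $3u+5u\kappa^2\rho\le8u\kappa^2\rho$. After step 3 it is at most $8\omega$, and $i_0-1$ products have been used. Taking $j$ Chebyshev steps costs $2j$ products and multiplies the error by at most $2\mu^j$ \cite{Saad}. Here $j\ge(q-i_0)/2$, and $\mu^{-i_0/2}\le\exp((2+\log\kappa)/(\kappa-1))\le2.5$.
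\end{proof}

A method can also recover $A$ with $n$ products. Hence, for $\varepsilon\le\omega/2$, relative error $\varepsilon$ is attainable with
\begin{equation}\label{eq:upper}
\mathcal{O}\bigl(\min\{n,\kappa\log(\omega/\varepsilon)\}\bigr)
\end{equation}
queries.

\section{Deterministic methods}\label{sec:det}

\subsection{The forward error}
The next theorem shows that Algorithm~\ref{alg:cheb} is optimal. We comment on it before giving the proof.

\begin{theorem}\label{th:det}
Assume \eqref{eq:standing}. Let a deterministic black-box method use at most $k$ solves and $q$ products, where $k+3q/2+4\le n$. Then there are a problem in $\mathcal{P}$ and a fixed solver $S$ of precision $u$, with $SA=I$, for which the output satisfies
\[
\|\xhat-x^*\|\ge\tfrac13\,\omega\mu^{q/2}\|x^*\|.
\]
\end{theorem}

\begin{observation}
The bound does not depend on $k$, and it is within a factor $120$ of Proposition~\ref{prop:upper}. To guarantee relative error $\varepsilon$, a method needs
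\[
k+3q/2>n-4\qquad\text{or}\qquad q\ge(\kappa-1)\log\frac{\omega}{3\varepsilon}.
\]
For example, take $u=10^{-16}$, $\kappa=10^{10}$, $\rho=10^{-6}$, and $n=10^4$. These values satisfy the convergence condition $\kappa^2\rho\le u^{-1}$ of the augmented system approach \cite[Section 4.3]{CD24}. Yet no deterministic black-box method with $6000$ queries can guarantee an error below $3\times10^{-3}$.
\end{observation}

The proof uses the resisting oracle technique of Nemirovski and Yudin \cite{NY83}. The additional point is that a solve never enlarges the Krylov space in which the correction is sought. We also use Chebyshev's formula for the best uniform approximation of $1/\lambda$ by polynomials (see \cite{KVZ12}):
\begin{equation}\label{eq:cheb}
E_\nu:=\min_{\deg\pi\le\nu}\ \max_{\kappa^{-2}\le\lambda\le1}|1/\lambda-\pi(\lambda)|=\tfrac12(\kappa^2-1)\mu^\nu.
\end{equation}

\begin{proof}
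Let $\nu=\lfloor q/2\rfloor$ and $\ell=\nu+2$. The optimal error in \eqref{eq:cheb} takes the values $\pm E_\nu$ alternately at points $\lambda_1<\dots<\lambda_\ell$. Put $H=\dg(\lambda_1,\dots,\lambda_\ell)$, and let $g\in\R^\ell$ be a unit vector with $g_i^2$ proportional to $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. If $\deg\pi\le\nu$, then $\sum_i(-1)^ig_i^2\pi(\lambda_i)=0$, because this sum is a multiple of a divided difference of order $\nu+1$. The optimal error is therefore orthogonal to all such polynomials for the weights $g_i^2$. With $\mathcal{K}_i=\spn\{g,Hg,\dots,H^{i-1}g\}$ and $\mathcal{K}_0=\{0\}$, this gives
\begin{equation}\label{eq:krylov}
\dist(H^{-1}g,\mathcal{K}_{\nu+1})=E_\nu.
\end{equation}
The matrix $C=(H-u^2gg^T)^{1/2}$ is positive definite since $u\kappa<1$, and $C^2\mathcal{K}_j\subset\mathcal{K}_{j+1}$.

Let $N=n-1$ and $B=\dg(C,I)\in\R^{N\times N}$. We identify $\R^\ell$ with the first $\ell$ coordinates of $\R^N$ and call the other coordinate vectors $d_1,d_2,\dots$. There are at least $k+q+1$ of them. For orthogonal $U,V\in\R^{N\times N}$ with $Vg=e_1$, define
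\[
A=\begin{bmatrix}UBV^T&0\\0&1\\ue_1^T&0\\0&0\end{bmatrix},\qquad b=e_n+\beta e_{n+1},
\]
with $m-n-1$ zero rows at the bottom. Let $\Atld$ be $A$ with row $n+1$ set to zero, and let $S=\Atld^\dagger$. Thus $S(c)=(VB^{-1}U^Tc_{1:N};c_n)$ and $SA=I$. We have
\[
A^TA=\dg\bigl(V\dg(H,I)V^T,\,1\bigr),\qquad x^*=(u\beta VH^{-1}g;\,1).
\]
Hence $\|A\|=1$, $\kappa(A)\le\kappa$, and $1\le\|x^*\|\le\sqrt2$. Also $\|r^*\|\le\|b-Ae_n\|=\beta\le\rho$, so the problem is in $\mathcal{P}$.

We choose $U$ and $V$ while the method runs. At each stage, $V$ and $U$ are defined as isometries on
\[
\mathcal{X}=\mathcal{K}_i\oplus\spn\{d_1,\dots,d_h\}\quad\text{and}\quad
\mathcal{Y}=C\mathcal{K}_j\oplus\spn\{d_1,\dots,d_h\},
\]
respectively, where $j\le i\le j+1$. Initially $(i,j,h)=(1,0,0)$ and $Vg=e_1$.

Let $y$ consist of the first $N$ entries of the next query vector. Increase $h$ by one and extend both isometries to $d_h$. We can do this so that $y\in V\mathcal{X}$ if the query is a product with $A$, and $y\in U\mathcal{Y}$ otherwise. There are now three cases.
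\begin{itemize}
\item For a product with $A$, set $j=i$ and extend $U$. Then $B\mathcal{X}\subset\mathcal{Y}$.
\item For a product with $A^T$, set $i=j+1$ and extend $V$. Then $B^T\mathcal{Y}\subset\mathcal{X}$.
\item For a solve, nothing more is needed, since $B^{-1}\mathcal{Y}\subset\mathcal{X}$.
\end{itemize}
In each case the answer depends only on the parts of $U$ and $V$ already defined.

Every increase of $i$ takes two products, so $i\le\nu+1$ at the end. Use one more vector $d_h$ to ensure $\xhat_{1:N}\in V\mathcal{X}$, and complete $U$ and $V$ to orthogonal matrices. On the resulting problem the method receives the same answers and returns the same $\xhat$. The first $\ell$ entries of $V^T\xhat_{1:N}$ form a vector of $\mathcal{K}_{\nu+1}$. By \eqref{eq:cheb} and \eqref{eq:krylov},
\[
\frac{\|\xhat-x^*\|}{\|x^*\|}\ge\frac{u\beta E_\nu}{\sqrt2}=\frac{1-\kappa^{-2}}{2\sqrt2}\,\omega\mu^\nu\ge\frac{\omega}{3}\mu^{q/2},
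\]
where the last step uses $\kappa\ge5$.
\end{proof}

\subsection{The backward error}
Refinement is also used to obtain backward stability from a weaker solver. Epperly, Meier, and Nakatsukasa \cite{EMN24} and Xu and Lu \cite{XL24} do this for particular sketching solvers. The next result shows that a forward error guarantee alone does not suffice for this purpose. The backward error of $\xhat$ is the infimum of those $\eta$ for which $\xhat$ solves \eqref{eq:LS} with data $A+E$ and $b+f$, where $\|E\|\le\eta\|A\|$ and $\|f\|\le\eta\|b\|$.

\begin{corollary}\label{cor:backward}
Let $1\le q\le\kappa/5$, $0<u\kappa^3\le1$, and $k+3q/2+5\le n<m$. For every deterministic method with $k$ solves and $q$ products there are $A$ with $\|A\|=1$ and $\kappa(A)=\kappa$, a vector $b$, and a linear solver satisfying \eqref{eq:pert} for all $c$, such that the output has backward error at least $u\kappa/(360q)$.
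\end{corollary}
\begin{proof}
Put $\kappa_0=5q$ and $u_0=u\kappa/(3\kappa_0)$. Running the method with
\[
A=\dg(A_0,1/\kappa),\qquad b=(b_0;0),\qquad S=\dg(S_0,\kappa)
\]
defines a method for $(m-1)\times(n-1)$ problems. Take $A_0,b_0,S_0$ from Theorem~\ref{th:det} with parameters $\kappa_0$, $u_0$, and $\rho=1/\kappa_0$. For these parameters $\omega=u\kappa/3$ and $\mu^{q/2}\ge e^{-1/4}$. Hence the first $n-1$ entries of $\xhat-x^*$ have norm at least $u\kappa\|x^*\|/12$.

If $c=Az+s$ with $A^Ts=0$, then $s=(s_0;0)$ and $Sc-z=(S_0s_0;0)$. Lemma~\ref{lem:pert} for $A_0$ gives $\|A(Sc-z)\|\le3u_0\kappa_0\|s\|=u\kappa\|s\|$. Thus $S$ satisfies \eqref{eq:pert}.

Suppose that perturbations $E$ and $f$ as above exist with $\eta<u\kappa/(360q)$. Then $\|\xhat\|\le2\|x^*\|$ by Lemma~\ref{lem:pert}, and $\|b\|\le2\|x^*\|$. The residual $\widetilde r=b+f-(A+E)\xhat$ is minimal, so comparison with $x^*$ gives $\|\widetilde r\|\le2\|x^*\|/\kappa_0$. From $(A+E)^T\widetilde r=0$ we obtain
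\[
\xhat-x^*=A^\dagger(f-E\xhat)+(A^TA)^{-1}E^T\widetilde r.
\]
The first $n-1$ entries of this vector involve only $A_0^\dagger$ and $(A_0^TA_0)^{-1}$. Their norm is at most $6\kappa_0\eta\|x^*\|<u\kappa\|x^*\|/12$, a contradiction.
\end{proof}

\section{Randomized methods}\label{sec:rand}
The proof of Theorem~\ref{th:det} sends every new right-hand side into an irrelevant block of $A$. This cannot be done for random right-hand sides, and they carry relevant information. If $w$ is standard Gaussian, then $y=A^\dagger w$ has covariance $(A^TA)^{-1}$, so $yy^TA^Tr_i$ is an unbiased estimate of the exact correction. Nevertheless, the barrier persists.

\begin{theorem}\label{th:rand}
There are absolute constants $c_0,C_0>0$ with the following property. Assume \eqref{eq:standing}, $n\ge C_0$, $\kappa\ge C_0$, and $0<\varepsilon\le c_0\omega$. Let a randomized black-box method use at most $q$ queries in total. Suppose that $\|\xhat-x^*\|\le\varepsilon\|x^*\|$ with probability at least $2/3$ for every problem in $\mathcal{P}$ and every solver of precision $u$.
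\begin{enumerate}
\item[(a)] Then $q\ge c_0\min\{n,\kappa^{2/3}\}$. This holds even if success is required only for fixed solvers.
\item[(b)] If $m\ge27n/u^2$, then $q\ge c_0\min\{n,\kappa\log(\omega/\varepsilon)\}$.
\end{enumerate}
\end{theorem}

\begin{observation}
Part (b) matches \eqref{eq:upper}, and so does part (a) when $\kappa\ge n^{3/2}$. In the latter case the cost jumps at the Golub--Wilkinson level, already for $m=n+1$. Error $8\omega$ takes $\mathcal{O}(\log\kappa)$ queries, error $c_0\omega$ takes $c_0n$ queries, and error zero takes at most $n$.
\end{observation}

Both parts are proved by simulating the method, including its solves, with products alone. We first establish a lower bound for products.

\subsection{A square system that is hard to solve with products}
Let $X$ be an $a\times a'$ standard Gaussian matrix, $a\ge a'$. We use the following facts; see \cite[Theorem II.13]{DS01}, \cite[Section 10.1]{HMT11}, and \cite[Section 3.2]{Muirhead}.
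\begin{enumerate}
\item[(G1)] $\E\|X\|\le\sqrt a+\sqrt{a'}$. For $s>0$, each of the events $\|X\|>\sqrt a+\sqrt{a'}+s$ and $\sigma_{\min}(X)<\sqrt a-\sqrt{a'}-s$ has probability at most $e^{-s^2/2}$.
\item[(G2)] $1/[(X^TX)^{-1}]_{11}$ is distributed as $\chi^2_{a-a'+1}$. If $a\ge a'+2$, then $\E(X^TX)^{-1}=I/(a-a'-1)$. If also $a'\ge2$, then $\E\|X^\dagger\|\le e\sqrt a/(a-a')$.
\item[(G3)] Apply $X$ and $X^T$ adaptively to vectors spanning $V$ and $L$, respectively. Given the answers, $P_{L^\perp}X|_{V^\perp}$ is standard Gaussian.
\end{enumerate}
Fact (G3) follows by induction, since each product reveals at most one row or column of the remaining block, in a basis determined by the past; see also \cite[Theorem 5.1]{DMMM26}.

For integers $2\le d\le p$, let $\Gamma\in\R^{p\times p}$ have density proportional to
\begin{equation}\label{eq:induced}
|\det\Gamma|^d\exp(-\|\Gamma\|_F^2/2).
\end{equation}
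This is the induced Ginibre ensemble \cite{FBKSZ12}. By the formula for the Wishart density, $\Gamma\Gamma^T$ is distributed as $X^TX$ with $X$ standard Gaussian of size $(p+d)\times p$.

\begin{lemma}\label{lem:square}
Let $t$ be a fixed nonzero multiple of $\Gamma^{-1}e_1$. Let a randomized algorithm form at most $q\le p/2-2$ products with $\Gamma$ or $\Gamma^T$, and let $V_*$ be the span of the vectors to which it applies $\Gamma$. Then, for $0<\delta<1$,
\[
\Prob\{\dist(t,V_*)\le\delta\|t\|\}\le\frac{q(d+2)}{p\log(1/\delta)}.
\]
\end{lemma}
\begin{proof}
Take $t=\Gamma^{-1}e_1$ and fix the random choices of the algorithm. We maintain subspaces $V$ and $L$, initially zero, such that $\Gamma|_V$ and $\Gamma^T|_L$ are known and $\Gamma^TL\subset V$. There are two kinds of step.

A \emph{right step} takes a unit vector $v\perp V$, reveals $\Gamma v$, and adds $v$ to $V$. A \emph{left step} takes a unit vector $l\perp L$, reveals $\Gamma^Tl$, and adds $l$ to $L$. It then reveals $\Gamma w$ for $w=P_{V^\perp}\Gamma^Tl$ and adds $w$ to $V$. Each product can be answered by one step, and we take an arbitrary right step if the answer is already known. After $j$ steps, $\dim V=j$ almost surely. After $q$ steps, $V\supset V_*$.

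Condition on the first $j<q$ steps and put $p'=p-j$. Define the known subspaces
\[
L_1=\Gamma V\cap L^\perp,\qquad L_2=L^\perp\cap L_1^\perp.
\]
A vector $\Gamma v$ lies in $L^\perp$ exactly when $v\perp\Gamma^TL$. Thus $\dim L_1=j-\dim L$, $\dim L_2=p'$, and $\Gamma V^\perp\subset L^\perp$. Since $\Gamma V\cap L_2=\{0\}$, we have the direct sum $\R^p=\Gamma V\oplus L_2$.

Write $X=P_{L_1}\Gamma|_{V^\perp}$ and $\Gamma'=P_{L_2}\Gamma|_{V^\perp}$. As a map from $V\oplus V^\perp$ to $\Gamma V\oplus L_2$, the matrix $\Gamma$ is block triangular. So $\det\Gamma$ is a known multiple of $\det\Gamma'$. By (G3) and Bayes' rule, $X$ is standard Gaussian and independent of $\Gamma'$, and $\Gamma'$ has the density \eqref{eq:induced} in dimension $p'$.

Let $s=P_{V^\perp}t$, and let $s^+$ be its value after the next step. Then $\Gamma's=r$, where $r$ is the known $L_2$-component of $e_1$ in the direct sum above. We show that, if $r\neq0$,
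\begin{equation}\label{eq:step}
\E\log\frac{\|s\|^2}{\|s^+\|^2}\le\frac{d+2}{p'-3}.
\end{equation}
By induction, this also shows that $s$ and $r$ are nonzero almost surely.

For a right step, the direction of $s$ is uniform in $V^\perp$, because the law of $\Gamma'$ is invariant under orthogonal maps of $V^\perp$. The ratio in \eqref{eq:step} is then $1+\chi^2_1/\chi^2_{p'-1}$ with independent variables. The bound follows from $\log(1+x)\le x$ and $\E[1/\chi^2_{p'-1}]=1/(p'-3)$.

For a left step, choose an orthonormal basis of $L_2$ that starts with $r/\|r\|$ and whose first two vectors have $P_{L_2}l$ in their span. Let $g_1,\dots,g_{p'}\in V^\perp$ be the rows of $\Gamma'$ in this basis. Then
\[
w=\alpha_0g_0+\alpha_1g_1+\alpha_2g_2,\qquad\alpha_0^2+\alpha_1^2+\alpha_2^2=1,
\]
where the $\alpha_i$ are known and $g_0$, which comes from $X$, is standard Gaussian and independent of $\Gamma'$. Let $\zeta\in V^\perp$ be a unit normal to $g_2,\dots,g_{p'}$, chosen as a function of these rows, and let $\Pi=I-\zeta\zeta^T$. Since $\Gamma's=r$, the vector $s$ is parallel to $\zeta$. Hence
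\[
\frac{\|s\|^2}{\|s^+\|^2}=1+\frac{(\zeta^Tw)^2}{\|\Pi w\|^2}\le1+\frac{(\zeta^Tg_0)^2+(\zeta^Tg_1)^2}{\|\Pi w\|^2}.
\]
Now $|\det\Gamma'|=|\zeta^Tg_1|\,\mathrm{vol}(g_2,\dots,g_{p'})$. Given $g_2,\dots,g_{p'}$, the quantities $(\zeta^Tg_0)^2$, $(\zeta^Tg_1)^2$, $\Pi g_0$, and $\Pi g_1$ are therefore independent. The first two are $\chi^2_1$ and $\chi^2_{d+1}$, and the last two are standard Gaussian in dimension $p'-1$. Thus the last numerator has mean $d+2$ and is independent of the denominator.

Given the same rows, $\Pi w$ equals $\alpha_2g_2$ plus an isotropic Gaussian vector with variance $1-\alpha_2^2$ per coordinate. The law of its norm depends only on $\|g_2\|$ and is stochastically increasing in $\|g_2\|$. If $\|g_2\|^2$ were $\chi^2_{p'-1}$, then $\|\Pi w\|^2$ would be $\chi^2_{p'-1}$ too. In fact $\|g_2\|^2$ is $\chi^2_{p'+d}$, since $|\det\Gamma'|^d$ is homogeneous of degree $d$ in $g_2$. Therefore $\E\|\Pi w\|^{-2}\le1/(p'-3)$, which proves \eqref{eq:step}.

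Summing \eqref{eq:step} and using $p'-3\ge p/2$ gives $\E\log(\|t\|/\dist(t,V))\le q(d+2)/p$ after $q$ steps. The logarithm is nonnegative, so Markov's inequality completes the proof.
\end{proof}

\subsection{Embedding in a least-squares problem}\label{sec:embed}
Let $K\ge1$ be an absolute constant, chosen below, and put $\sigma=K^2/\kappa$. Let $N<n$ and $N\le M\le m-n+N-1$. Take a nonsingular $B\in\R^{N\times N}$, a unit vector $g\in\R^N$, and an orthogonal $U\in\R^{M\times M}$. With $\bar B=(B;0)\in\R^{M\times N}$, define
\begin{equation}\label{eq:embed}
A=\begin{bmatrix}K^{-1}U\bar B&0\\0&I_{n-N}\\ug^T&0\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}0\\e_1\\\beta\\0\end{bmatrix},\qquad
z=\sigma^2(B^TB)^{-1}g.
\end{equation}
Let $\Atld$ be $A$ with $ug^T$ replaced by zero, and write $\yhat=\xhat_{1:N}$.

\begin{lemma}\label{lem:embed}
Suppose that
\begin{equation}\label{eq:good}
\|B\|\le K/2,\qquad\sigma\|B^{-1}\|\le K.
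\end{equation}
Then the problem \eqref{eq:embed} is in $\mathcal{P}$, and $\|\xhat-x^*\|\le\varepsilon\|x^*\|$ implies $\dist(z,\spn\{\yhat\})\le3K^2\varepsilon/\omega$.
\end{lemma}
\begin{proof}
The two block columns of $A$ are orthogonal to each other. The singular values of the first lie between $\sigma/K^2=1/\kappa$ and $1/2+u$. By the Sherman--Morrison formula, $x^*=(\theta z;e_1)$ with
\[
\theta=\frac{\omega/K^2}{1+u^2K^2\|B^{-T}g\|^2}\in\left[\frac{\omega}{2K^2},\frac{\omega}{K^2}\right].
\]
As $\|z\|\le K^2$, we have $1\le\|x^*\|\le\sqrt2$. Also $\|r^*\|\le\|b-A(0;e_1)\|=\beta\le\rho$. Finally, $\|\yhat/\theta-z\|\le\sqrt2\,\varepsilon/\theta\le3K^2\varepsilon/\omega$.
\end{proof}

We take $g$ fixed, $B$ random, and $U$ Haar distributed and independent of $B$. The method is stopped after $q$ queries even if \eqref{eq:good} fails. With the solvers used below, each query involves one product with $U$ or $U^T$. These products can be generated as needed, by a standard device; see \cite{Chewi24} and \cite[Lemmas 3 and 4]{Shamir26}.

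Suppose that the earlier products determine $U$ on a subspace $\mathcal{Y}$. They are unchanged if $U$ is multiplied on the left by an orthogonal matrix that fixes $U\mathcal{Y}$ pointwise. Hence, given the past, $U$ maps $\mathcal{Y}^\perp$ to $(U\mathcal{Y})^\perp$ by a uniformly random isometry. Let $W=[w_1,\dots,w_q]\in\R^{M\times q}$ be standard Gaussian and independent of $B$. The following rules therefore give the products their correct joint law.
\begin{itemize}
\item If $Uy$ is needed for $y\notin\mathcal{Y}$, map the direction of $P_{\mathcal{Y}^\perp}y$ to a uniformly random direction in $(U\mathcal{Y})^\perp$.
\item If query $j$ needs $U^Tc_1$ for $c_1\notin U\mathcal{Y}$, map the direction of $P_{\mathcal{Y}^\perp}w_j$ to the direction of $P_{(U\mathcal{Y})^\perp}c_1$.
\end{itemize}
The matrix $U$ is applied only to vectors $\bar Bv$ with $v$ known. So whenever the simulation forms $U^Tc_1$, it has a representation
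\begin{equation}\label{eq:rep}
U^Tc_1=\bar Bv+Wa,\qquad v\in\mathcal{V},\quad a\in\R^q,
\end{equation}
with $v$ and $a$ known. Here $\mathcal{V}$ is spanned by the leading $N$-entry parts of the vectors already multiplied by $A$. A product with $A$ or $A^T$ costs one product with $B$ or $B^T$. It remains to simulate the solves.

\subsection{Very tall matrices}
We begin with the easier part. Here the information in a new right-hand side fits within the backward error that the solver is allowed.

{\em Proof of Theorem~\ref{th:rand}}(b).
Let $p=n-2$, $N=p+1$, and $M=m-2$. We may assume $q+1\le p/2-2$, and $\sigma\le1$ when $C_0$ is large. Take $\Gamma$ from \eqref{eq:induced} with $d=\max\{2,\lceil\sigma p\rceil\}$, and set
\[
G=\frac{\Gamma}{\sqrt p},\qquad B=\begin{bmatrix}G&\sqrt{d/p}\,e_1\\0&\sigma\end{bmatrix},\qquad g=e_N,\qquad t=\sqrt d\,\Gamma^{-1}e_1.
\]
Then $z=(-t;1)$, $\|B\|\le\|G\|+2$, and $\sigma\|B^{-1}\|\le\sigma\|G^{-1}\|+\|t\|+1$. By (G1) and (G2), each of $\|G\|$, $\sigma\|G^{-1}\|$, $\|t\|$, and $1/\|t\|$ has mean at most $4$. For a large absolute $K$, both \eqref{eq:good} and $\|t\|\ge1/K$ therefore hold with probability at least $0.9$.

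We define the solver as follows. Let $c_1$ and $c_2$ be the first two blocks of $c$ in the row partition of \eqref{eq:embed}. Let $v'$ minimize $\|U^Tc_1-\bar Bv'\|$ over $\mathcal{V}$, and let $h$ consist of the first $N$ entries of $U^Tc_1-\bar Bv'$. Then
\[
(Kv';c_2)=\Atld^\dagger(c+\Delta c),\qquad\Delta c=(-U(h;0);0).
\]
The solver returns this vector if $\|h\|\le u\|c\|$, and $\Atld^\dagger c$ otherwise. It has precision $u$.

Split $W=(W_1;W_2)$ after row $N$. By \eqref{eq:rep} and the minimality of $v'$, we have $\|h\|\le\|W_1a\|$, whereas $\|c\|\ge\|W_2a\|$. The matrix $W_2$ has $m-n-1\ge25n/u^2$ rows. By (G1), with probability at least $1-2e^{-n/2}$,
\[
\|W_1\|\le3\sqrt n\le u\,(5\sqrt n/u-2\sqrt n)\le u\,\sigma_{\min}(W_2).
\]
On this event every solve returns $(Kv';c_2)$. Computing that vector needs no new product with $B$, since $B$ is known on $\mathcal{V}$.

Consider the simulation that always returns $(Kv';c_2)$ and finally applies $\Gamma$ to $\yhat_{1:p}$. It uses at most $q+1$ products with $\Gamma$ or $\Gamma^T$. By Lemma~\ref{lem:embed}, with probability at least $0.6-2e^{-n/2}\ge1/2$ it achieves $\dist(t,V_*)\le\delta\|t\|$, where $\delta=3K^3\varepsilon/\omega$. For small $c_0$ we have $\log(1/\delta)\ge\frac12\log(\omega/\varepsilon)\ge1$. Lemma~\ref{lem:square} and $d+2\le\sigma p+4$ now give
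\[
q+1\ge\frac{p\log(1/\delta)}{2(d+2)}\ge\frac{\log(\omega/\varepsilon)}{4(K^2/\kappa+4/p)}.
\]
This implies the claim for suitable $c_0$ and $C_0$.
\endproof

\subsection{Matrices of any shape}
For part (a) the solver is exactly $\Atld^\dagger$, so the simulation must produce $B^{-1}W$. We give $B$ a large block with small singular values. Its contribution to $B^{-1}W$ acts as noise that conceals the contribution of the hard block.

{\em Proof of Theorem~\ref{th:rand}}(a).
Let $p$ be the largest integer with
\begin{equation}\label{eq:p}
2p+2<n\qquad\text{and}\qquad\sigma^2p^3\le10^{-7}.
\end{equation}
Once $K$ is fixed, $p$ is at least a constant times $\min\{n,\kappa^{2/3}\}$, and it is large when $C_0$ is large. It suffices to derive a contradiction for $q=\lfloor p/100\rfloor$.

\emph{The problem.} Take $\Gamma$ from \eqref{eq:induced} with $d=2$, and put $\tau=1/(100\sqrt p)$ and $t=\sqrt p\,\Gamma^{-1}e_1$. Define $G$ of order $p+1$ by
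\[
G^T=\begin{bmatrix}\tau&0\\-e_1&\Gamma/\sqrt p\end{bmatrix},\qquad\text{so that}\qquad
G^{-T}=\begin{bmatrix}1/\tau&0\\t/\tau&\sqrt p\,\Gamma^{-1}\end{bmatrix}.
\]
By (G2),
\begin{equation}\label{eq:Ginv}
\E\|G^{-1}\|_F^2=(1+p)/\tau^2+p^2\le10^5p^2.
\end{equation}
Let $Z$ be an independent matrix of order $p+1$ with independent $N(0,1/p)$ entries. In \eqref{eq:embed} take $M=N=2p+2$, $g=e_1$, and
\[
B=\begin{bmatrix}G&GZ\\0&\sigma I\end{bmatrix},\qquad
B^{-1}=\begin{bmatrix}G^{-1}&-Z/\sigma\\0&I/\sigma\end{bmatrix}.
\]
The second block of $z$ is $-Z^Te_1$. The means of $\|G\|$, $\|Z\|$, and $\sigma\|G^{-1}\|$ are at most $5$, by (G1), \eqref{eq:p}, and \eqref{eq:Ginv}. These bounds do not involve $K$, so a large absolute $K$ makes \eqref{eq:good} hold with probability at least $0.9$.

Let $\yhat_2$ be the second block of $\yhat$, and let $\mathcal{E}$ be the event
\[
\dist(Z^Te_1,\spn\{\yhat_2\})<1/4.
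\]
If $3K^2c_0<1/4$, then Lemma~\ref{lem:embed} shows that $\Prob(\mathcal{E})\ge0.6$.

\emph{A change of variables.} Split $W=(W_1;W_2)$ into blocks with $p+1$ rows, and put
\[
D=\sigma G^{-1}W_1W_2^\dagger,\qquad Z'=Z-D.
\]
Since $W_2^\dagger W_2=I$,
\begin{equation}\label{eq:mask}
B=\begin{bmatrix}G&GZ'+\sigma W_1W_2^\dagger\\0&\sigma I\end{bmatrix},\qquad
B^{-1}W=\frac1\sigma\begin{bmatrix}-Z'W_2\\W_2\end{bmatrix}.
\end{equation}
Neither expression contains $G^{-1}$. By \eqref{eq:rep}, a solve returns $(K(v+B^{-1}Wa);c_2)$. Thus \eqref{eq:mask} lets us run the whole simulation with
\begin{itemize}
\item at most $q$ products with $G$ or $G^T$;
\item at most $2q$ products with $Z'$, including those that form $Z'W_2$;
\item products of $Z'^T$ with results of products with $G^T$.
\end{itemize}
Let $\mathcal{L}$ be the span of the results of the products with $G^T$.

Given $G$ and $W$, the matrix $Z'$ is Gaussian with mean $-D$ and variance $1/p$ per entry. Let $\Qrob$ be the law obtained by changing this mean to zero. We keep the simulation \eqref{eq:mask} and read $Z$ as $Z'+D$ in the definition of $\mathcal{E}$. Under $\Qrob$, the matrices $G$, $W$, and $Z'$ are independent. By Pinsker's inequality, the total variation distance between the two laws is at most $\frac12\E(\sqrt p\,\|D\|_F)$. By (G2), \eqref{eq:p}, and \eqref{eq:Ginv},
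\[
p\,\E\|D\|_F^2=p\sigma^2\,\E\|G^{-1}\|_F^2\,\frac{q}{p-q}\le2\cdot10^5\sigma^2p^2q\le2\cdot10^{-4}.
\]
Hence $\Qrob(\mathcal{E})\ge0.59$. In the rest of the proof we work under $\Qrob$.

\emph{The space $\mathcal{L}$ stays away from $e_1$.} Suppose that $\dist(e_1,\mathcal{L})<1/2$. Then $\|G^T(\alpha;v)-e_1\|<1/2$ for some scalar $\alpha$ and some $v$ in the span $V_*$ of the vectors multiplied by $\Gamma$. It follows that $\alpha>1/(2\tau)$ and $\|\Gamma v/\sqrt p-\alpha e_1\|<1/2$. Therefore
\[
\dist(t,V_*)\le\|v/\alpha-t\|<\tau\sqrt p\,\|\Gamma^{-1}\|=\|\Gamma^{-1}\|/100.
\]
Since $\E\|\Gamma^{-1}\|_F^2=p$, we have $\|\Gamma^{-1}\|\le10\sqrt p$ with probability at least $0.99$. Since $p/\|t\|^2$ is $\chi^2_3$, we have $\|t\|\ge\sqrt p/5$ with probability at least $0.99$. When both hold, $\dist(t,V_*)\le\|t\|/2$.

The simulation is an algorithm of the kind in Lemma~\ref{lem:square}, with $W$ and $Z'$ among its random choices. Thus
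\begin{equation}\label{eq:far}
\Qrob\{\dist(e_1,\mathcal{L})<1/2\}\le0.02+\frac{4q}{p\log2}\le0.1.
\end{equation}

\emph{The correction stays unknown.} Condition on all random variables other than $Z'$, and on the results of the products with $Z'$ and $Z'^T$. This determines $D$, $\mathcal{L}$, $\yhat_2$, and the span $\mathcal{R}$ of the vectors multiplied by $Z'$. The orthogonal complement of $\mathcal{R}+\spn\{\yhat_2\}$ has dimension at least $p-2q\ge p/2$.

By (G3), the projection of $Z^Te_1=Z'^Te_1+D^Te_1$ onto this complement is a known vector plus an isotropic Gaussian vector, with variance $\dist(e_1,\mathcal{L})^2/p$ per coordinate. If $\dist(e_1,\mathcal{L})\ge1/2$, then its squared norm stochastically dominates $\chi^2_{\lceil p/2\rceil}/(4p)$. For large $p$, this is at least $1/16$ with probability at least $0.99$. Together with \eqref{eq:far} we obtain $\Qrob(\mathcal{E})\le0.11$, a contradiction.
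\endproof

\subsection{Comparison with matrix-vector lower bounds}
For linear systems accessed through products alone, Derezi\'nski, Epperly, and Meyer \cite{DEM26} prove the randomized lower bound $\Omega(\kappa\log(1/\varepsilon))$ in large dimension. Shamir \cite{Shamir26} obtains it in dimension quadratic in the number of products. Bounds in linear dimension, with logarithmic losses, are given in \cite{BHSW20,WF26}. Lemma~\ref{lem:square} builds on the idea in \cite{BHSW20} that an unexplored random block survives the queries. The consequences of withholding $A^T$ are studied in \cite{DEM26,HHT26}.

These bounds do not apply to LSIR, because their models have no solver. One call to the solver in Theorem~\ref{th:det} or Theorem~\ref{th:rand}(a) solves any consistent system $Ax=c$ exactly, and products with $A^T$ are available as well.

\section{Bordered matrix approach}\label{sec:bordered}
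What a black-box method lacks is the map $g\mapsto(A^\dagger)^Tg$. We now obtain this map from an overdetermined solver that accepts one extra row. Calandra, Gratton, Riccietti, and Vasseur \cite{CGRV19} use a related device, a row with a small weight, to solve $A^TAx=A^Tb+c$. Here the row has unit norm and the result is rescaled afterwards, so there is no weight to choose.

In this section we use the standard model of floating point arithmetic, with $A$ and $b$ stored in precision $u$. We take $\|A\|=1$ and $\kappa=\kappa(A)$. The constants in $\mathcal{O}(\cdot)$ depend only on $m$ and $n$, and all solves have precision $\mathcal{O}(u)$ in the sense of \eqref{eq:solver}. We assume that $u\kappa$ is below a threshold depending only on $m$ and $n$.

\subsection{Solving with one extra row}
Set $T(0)=0$. For $g\ne0$, compute in precision $u$
\begin{equation}\label{eq:T}
y=\arg\min_v\left\|\begin{bmatrix}0\\1\end{bmatrix}-\begin{bmatrix}A\\g^T/\|g\|\end{bmatrix}v\right\|,\qquad
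T(g)=\frac{g^Ty}{\|Ay\|^2}\,Ay.
\end{equation}

\begin{lemma}\label{lem:T}
The computed vector satisfies $\|T(g)-(A^\dagger)^Tg\|=\mathcal{O}(u\kappa)\|(A^\dagger)^Tg\|$.
\end{lemma}
\begin{proof}
Let $\eta=u\kappa$, $a=g/\|g\|$, and $h=(A^\dagger)^Ta$, so that $1\le\|h\|\le\kappa$. The computed $y$ solves a problem with matrix $(\Atld;\widetilde a^T)$ and right-hand side $(\Delta;1+\delta)$, where $\Atld-A$, $\widetilde a-a$, $\Delta$, and $\delta$ are $\mathcal{O}(u)$. Put $\widetilde h=(\Atld^\dagger)^T\widetilde a$ and $\widetilde P=\Atld\Atld^\dagger$.

From $a=A^Th$ we get $\widetilde h=\widetilde Ph+\mathcal{O}(\eta\|h\|)$. Also $(I-\widetilde P)h=(I-\widetilde P)(A-\Atld)A^\dagger h$. Hence $\widetilde h=h+\mathcal{O}(\eta\|h\|)$.

With $\gamma=1+\delta-\widetilde a^Ty$, the normal equations give $\Atld y=\gamma\widetilde h+\widetilde P\Delta$. Multiplying by $\widetilde h^T$ and solving for $\gamma$ yields, for small $\eta$,
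\[
\gamma=\frac{1+\delta-\widetilde h^T\Delta}{1+\|\widetilde h\|^2}\ge\frac{1}{4\|h\|^2}.
\]
Thus $\gamma\|h\|\ge1/(4\kappa)$, and so $\|\Delta\|=\mathcal{O}(\eta\gamma\|h\|)$. Consequently $\|y\|=\mathcal{O}(\kappa\gamma\|h\|)$, and both $Ay$ and its computed value equal $\gamma(h+\mathcal{O}(\eta\|h\|))$. Since $a^Ty=h^TAy$ and $\|h\|\ge1$, the computed value of $g^Ty$ is $\gamma\|g\|\|h\|^2(1+\mathcal{O}(\eta))$. Substitution in \eqref{eq:T} gives $T(g)=\|g\|(h+\mathcal{O}(\eta\|h\|))$.
\end{proof}

\subsection{The forward error}
Algorithm~\ref{alg:bordered} is Bj\"orck's augmented system refinement \cite{Bjorck67}, with the correction computed by two overdetermined solves. Unlike the combined approach of \cite[Section 6]{CD24}, it never passes the vector $r_i$ itself to a solver.

\begin{algorithm}
\caption{Two-precision LSIR based on the bordered matrix approach}\label{alg:bordered}
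\algorithmicrequire $A$, $b$, a least-squares solver, precisions $u$ and $u_r\le u^2$\\
\algorithmicensure approximate solution $x$
\begin{algorithmic}[1]
\State Set $x_0=0$ and $r_0=0$
\For{$i=0,1,\dots$}
\State Compute $f_i=b-r_i-Ax_i$ and $g_i=-A^Tr_i$ \Comment{$u_r$, rounded to $u$}
\State Compute $h_i=T(g_i)$ by \eqref{eq:T} \Comment{$u$}
\State Compute $\delta x_i=S(f_i-h_i)$ and $\delta r_i=f_i-A\,\delta x_i$ \Comment{$u$}
\State Update $x_{i+1}=x_i+\delta x_i$ and $r_{i+1}=r_i+\delta r_i$ \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:bordered}
There is a constant $c(m,n)$ such that, if $\lambda=c(m,n)u\kappa\le1/2$, the iterates computed by Algorithm~\ref{alg:bordered} satisfy
\[
\|\xhat_i-x^*\|\le u\|x^*\|+(\lambda^i+2\lambda u)(\|x^*\|+\kappa\|r^*\|),\qquad i\ge1.
\]
\end{theorem}

\begin{observation}
The rate does not depend on the residual. With $\rho=\|r^*\|/\|x^*\|$, the limiting relative error is $\mathcal{O}(u+u^2\kappa^2\rho)$. This is $\mathcal{O}(u)$ when $\kappa^2\rho\le u^{-1}$, the same condition as for the augmented system approach with QR factors. The proof uses $T$ only through Lemma~\ref{lem:T}, so a minimum-norm solver with the same error bound can replace \eqref{eq:T}.
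\end{observation}

\begin{proof}
Write $e=x^*-\xhat_i$, $s=r^*-\rhat_i$, and $P=AA^\dagger$. Set
\[
F_i=\|s\|+\|e\|/\kappa,\qquad D_i=u\kappa(F_i+uF_0),
\]
so that $\kappa F_0=\|x^*\|+\kappa\|r^*\|$. The exact residuals are $f_i=s+Ae$ and $g_i=A^Ts$. Their computed values satisfy
\begin{align*}
\|\widehat f_i-f_i\|&=\mathcal{O}\bigl(u\|f_i\|+u^2(\|b\|+\|\rhat_i\|+\|\xhat_i\|)\bigr)=\mathcal{O}(D_i),\\
\|\widehat g_i-g_i\|&=\mathcal{O}\bigl(u\|g_i\|+u^2\|\rhat_i\|\bigr)=\mathcal{O}(D_i/\kappa).
\end{align*}
Since $(A^\dagger)^Tg_i=Ps$, Lemma~\ref{lem:T} gives $\widehat h_i=Ps+\mathcal{O}(D_i)$. The right-hand side passed to $S$ is therefore
\[
\widehat c=Ae+(I-P)s+\mathcal{O}(D_i).
\]
Both $\|A^\dagger\widehat c\,\|/\kappa$ and $\|(I-P)\widehat c\,\|$ are $\mathcal{O}(F_i+D_i)$. By Lemma~\ref{lem:pert},
\[
\|A(\delta\xhat_i-e)\|=\mathcal{O}\bigl(D_i+u\kappa(F_i+D_i)\bigr)=\mathcal{O}(D_i),\qquad\|\delta\xhat_i-e\|=\mathcal{O}(\kappa D_i).
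\]
The rounding error in forming $\widehat f_i-A\,\delta\xhat_i$ is $\mathcal{O}(u\|\widehat f_i\|+u\|\delta\xhat_i\|)=\mathcal{O}(D_i)$. Hence $\|\delta\rhat_i-s\|=\mathcal{O}(D_i)$.

Including the rounding in the updates, and taking $c(m,n)$ large enough, we obtain
\begin{align}
\|x^*-\xhat_{i+1}\|&\le u\|x^*\|+\tfrac12\lambda\kappa(F_i+uF_0),\label{eq:xrec}\\
\|r^*-\rhat_{i+1}\|&\le u\|r^*\|+\tfrac12\lambda(F_i+uF_0).\nonumber
\end{align}
Thus $F_{i+1}\le\lambda F_i+(1+\lambda)uF_0$, which gives $F_i\le(\lambda^i+3u)F_0$. Inserting this in \eqref{eq:xrec} proves the bound.
\end{proof}

\section{Summary}\label{sec:summary}
We have studied how much a backward stable least-squares solver can be improved from the outside. Table~\ref{tab:summary} lists the worst-case costs.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Methods & Shape and conditioning & Queries\\
\hline
Deterministic & $m>n$ & $\Theta(\min\{n,\kappa\log(\omega/\varepsilon)\})$\\
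Randomized & $m>n$, $\kappa\ge n^{3/2}$ & $\Theta(n)$\\
Randomized & $m\ge27n/u^2$ & $\Theta(\min\{n,\kappa\log(\omega/\varepsilon)\})$\\
Randomized & $m>n$ & $\Omega(\min\{n,\kappa^{2/3}\})$
\end{tabular}
\caption{Number of queries that black-box methods need for relative error $\varepsilon\le c_0\omega$, under \eqref{eq:standing} and for $n,\kappa\ge C_0$.}
\label{tab:summary}
\end{table}

The main conclusions, under the assumptions of the respective theorems, are as follows.
\begin{itemize}
\item The Golub--Wilkinson error cannot be removed cheaply by a better outer iteration or by more accurate residuals. For deterministic methods, the best worst-case options are, up to constants, an unpreconditioned iteration or reading the whole matrix.
\item Randomization does not change this when $\kappa\ge n^{3/2}$ or when the matrix is very tall. For $\kappa<n^{3/2}$ and $m<27n/u^2$, our upper and lower bounds for randomized methods need not match, and we leave that case open.
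\item One extra row is enough to obtain the rate and the limiting accuracy of the augmented system approach.
\end{itemize}
A least-squares routine that is meant to be used inside LSIR should therefore offer more than solves with a fixed matrix. It should expose its factors, provide a minimum-norm solve with $A^T$, or accept an appended row.

\end{document}
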